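\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\st}[1]{\medskip\noindent\textbf{Statement #1:}}
\DeclareMathOperator{\Lip}{Lip}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{When averaging predicts stability in differential equations with state--dependent delays, with an application to extremum seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth equations with constant delays and rapid periodic forcing, a linearly stable equilibrium of the averaged equation gives rise to a locally unique, exponentially stable periodic solution. We show that this theorem of Hale and Verduyn Lunel fails for state--dependent delays, and we determine when its conclusion holds with constants independent of the frequency. For $C^1$ equations with finitely many bounded delays, continuously differentiable in the history, it holds if and only if every member of an explicit family of nonlinear limit equations has a globally attracting, linearly stable equilibrium. For one delay depending on the present state, it holds for every additive zero--mean forcing if and only if a transfer function vanishes identically. Scalar examples lead to the equations of Kepler and Ikeda, and a system with globally stable average has positive Lyapunov exponents at all high frequencies. We then consider extremum seeking for a scalar quadratic map with a known bounded delay, fixed dither amplitude and large frequency $\omega$. For smooth delays satisfying a nondegeneracy condition, a recently proposed predictor loop has at least a constant times $\sqrt\omega$ periodic solutions. In contrast, a loop that demodulates by a Stieltjes integral in the delayed time converges exponentially and semiglobally to one periodic solution, for every $C^1$ delay and all positive gains.
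\end{abstract}

\section{Introduction}

The method of averaging rests on two theorems of Bogolyubov \cite{BM}. The first compares an oscillating system with its average over a bounded interval of slow time. The second concerns all times: near a linearly stable equilibrium of the averaged system there is exactly one periodic solution, and it attracts its neighbors exponentially. Hale \cite{H66} carried the method over to retarded equations. Hale and Verduyn Lunel \cite{HL90} proved both theorems for $\dot x=F(t/\eps,x_t)$ when $F$ is smooth on the space of continuous histories; see also \cite{LS,LW}. Their second theorem underlies the stability proofs for predictor--based extremum seeking with constant delays \cite{OK,OKT}.

A state--dependent delay destroys this smoothness \cite{HKWW}. Mesquita, Oliveira and dos Reis \cite{MOR} gave an averaging principle of the first kind for measure equations with such delays. They then invoked it, in place of \cite{HL90}, to conclude that an extremum seeking loop has a unique exponentially stable periodic solution. An estimate over a bounded interval of slow time does not yield that conclusion. What is needed is the second theorem, and the purpose of this paper is to decide whether it is true.

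We study the equation
\begin{equation}\label{eq}
\dot x(t)=f\Big(\frac t\eps,\ x\big(t-\tau_1(t/\eps,x_t)\big),\dots,x\big(t-\tau_m(t/\eps,x_t)\big)\Big),
\end{equation}
where $f$ and the delays $\tau_j\in[0,h]$ are $2\pi$--periodic in their first variable, $f$ is $C^1$, and the $\tau_j$ are continuously differentiable on the space of continuous histories. The averaged equation is obtained by taking the mean of the right--hand side over the phase $t/\eps$. Suppose that $0$ is an equilibrium of the averaged equation and that it is linearly stable. The classical conclusion is the following property.

\begin{enumerate}[label=(HL),leftmargin=3em]
\item There are $\eps_0,\delta,K,\kappa>0$ such that, for $0<\eps\le\eps_0$, equation \eqref{eq} has a $2\pi\eps$--periodic solution $x^\eps$ with $\sup|x^\eps|\le K\eps$, and every solution with $\|x_{t_0}\|\le\delta$ exists for $t\ge t_0$ and satisfies
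\[
\|x_t-x^\eps_t\|\le Ke^{-\kappa(t-t_0)}\|x_{t_0}-x^\eps_{t_0}\|.
\]
\end{enumerate}

This property can fail. A solution of \eqref{eq} carries a ripple whose height is of order $\eps$ but whose slope is of order one. A displacement of the state of order $\eps$ moves the delayed argument by a fixed fraction of a period, and so it changes the phase at which the ripple is read. The resulting feedback is as strong as the linear restoring force, and the averaged equation does not contain it. For instance, the equation
\begin{equation}\label{kepler}
\dot x(t)=-x\big(t-r-x(t)\big)+c\cos(t/\eps),\qquad 0<r\le 1/e,
\end{equation}
has the same stable average for every $c$. Yet it satisfies (HL) if and only if $|cJ_1(c)|<1$, where $J_1$ is the Bessel function.

We show that solutions of size $\eps$ are governed by autonomous \emph{limit equations} $\dot z=Lz_t+N(z_t)$. Here $L$ is the linearization of the averaged equation, and $N$ is a bounded nonlinearity built from the ripple. Our main result, Theorem \ref{main}, states that (HL) holds if and only if every limit equation has a globally attracting, linearly stable equilibrium.

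The criterion has both negative and positive consequences. For one delay $\tau(x(t))$, some additive forcing produces an unstable periodic solution unless a certain transfer function vanishes identically (Theorem \ref{dichotomy}). Any smooth flow on a ball can be approximated at the scale $\eps$ by a system whose average is globally exponentially stable (Theorem \ref{universal}). On the other hand, (HL) does hold for threshold delays under additive forcing, and for delays that are themselves modulated by the fast phase at an almost everywhere nonzero rate (Corollary \ref{sufficient}).

We then return to extremum seeking for a scalar quadratic map, with a known bounded delay, fixed dither amplitude and large frequency $\omega$. For smooth delays satisfying a nondegeneracy condition, the loop of \cite{MOR} has at least a constant times $\sqrt\omega$ periodic solutions near the optimum (Theorem \ref{many}). We replace its filter by a measure differential equation driven by the delayed time. The new loop has the property sought in \cite{MOR}, semiglobally, for every $C^1$ delay and all positive gains, with no bound on the delay rate (Theorem \ref{es}).

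We are not aware of an earlier theorem of the second kind, or of a counterexample, for \eqref{eq}. Our change of variables is the Krylov--Bogolyubov substitution combined with a magnification. Higher--order averaged equations for constant delays were computed in \cite{SZ}. Bessel functions and multistability also occur in the small--delay expansion of a state--dependent oscillator in \cite{LV}. Recent results on extremum seeking with uncertain delays address a different problem, and they require either a small delay variation \cite{LZS} or a slow dither and a small gain \cite{JFY}.

\medskip
\textbf{Preliminaries.}~~Let $\Cc=C([-h,0],\R^n)$ with the supremum norm $\|\cdot\|$, and let $x_t(\xi)=x(t+\xi)$. Vectors are identified with constant functions. The mean of a $2\pi$--periodic function of $s$ is written $\av{\cdot}$. A solution is \emph{entire} if it is defined on $\R$.

The right--hand side of \eqref{eq} is continuous on $\R\times\Cc$ and bounded on bounded sets. Hence solutions exist and can be continued while they stay bounded \cite[Chapter 2]{HL93}. They need not be unique for merely continuous data, and our statements apply to every noncontinuable solution. Besides the theorems of Schauder and Arzel\`a--Ascoli and Gronwall's inequality, we use the following two results.

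\begin{theorem}[{\cite[Chapters 6 and 7]{HL93}}]\label{linear}
Let $L\colon\Cc\to\R^n$ be bounded and linear, and let $S(t)$ be the solution operator of $\dot v=Lv_t$. Its characteristic roots are the zeros of $\det\Delta$, where $\Delta(\lambda)=\lambda I-L(e^{\lambda\cdot}I)$.
\begin{enumerate}[label=\rm(\roman*)]
\item If no root has real part $\beta$, there are an invariant splitting $\Cc=\Cc^+\oplus\Cc^-$ and $C,\gamma>0$ such that, for $t\ge0$,
\[
\|S(t)\psi\|\ge C^{-1}e^{(\beta+\gamma)t}\|\psi\|\ \text{ on }\Cc^+,\qquad
\|S(t)\psi\|\le Ce^{(\beta-\gamma)t}\|\psi\|\ \text{ on }\Cc^-.
\]
The space $\Cc^+$ is finite dimensional, consists of smooth functions, and is nontrivial exactly when some root has real part greater than $\beta$. If $\beta=0$, the only bounded entire solution is zero.
\item If all roots have negative real parts, the fundamental matrix $\Phi$ decays exponentially and has Laplace transform $\Delta^{-1}$. The solutions of $\dot v=Lv_t+g(t)$ are
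$v(t)=(S(t)v_0)(0)+\int_0^t\Phi(t-\sigma)g(\sigma)\dd\sigma$.
\end{enumerate}
\end{theorem}

An equilibrium is called \emph{linearly stable} if all characteristic roots of its linearization have negative real parts.

\begin{theorem}[Stationary phase, {\cite[Section 7.7]{Ho}}]\label{phase}
Let $g(s)$ and the real function $\Theta(s,\xi)$ be smooth and $2\pi$--periodic in $s$, and let the critical points of $\Theta(\cdot,0)$ be nondegenerate. Denote by $s_l(\xi)$ the critical points of $\Theta(\cdot,\xi)$ in one period. Then, uniformly for small $\xi$, as $\omega\to\infty$,
\[
\av{g\,e^{-i\omega\Theta(\cdot,\xi)}}=\omega^{-1/2}\sum_l c_l(\xi)e^{-i\omega\Theta(s_l(\xi),\xi)}+O(\omega^{-3/2}),
\]
where $c_l$ is smooth and $|c_l|=|g(s_l)|\,|2\pi\,\partial_s^2\Theta(s_l,\xi)|^{-1/2}$.
\end{theorem}

\section{Construction of the limit equations}

The following hypotheses are in force in Sections 2--4.
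\begin{enumerate}[label=(A\arabic*)]
\item $f\colon\R\times(\R^n)^m\to\R^n$ is $C^1$ and $2\pi$--periodic in its first variable.
\item Each $\tau_j\colon\R\times\Cc\to[0,h]$ is continuous and $2\pi$--periodic in its first variable. Its Fr\'echet derivative $D\tau_j\colon\R\times\Cc\to\Cc^*$ in the second variable exists and is continuous.
\item $\av{f(s,0)}=0$.
\end{enumerate}
A delay may be constant or zero. Since the theory is local, a formula such as $r+x(t)$ is understood near $x=0$ and is cut off elsewhere.

Let $A_j(s)$ be the derivative of $f$ at $(s,0)$ with respect to its $j$th vector argument, and put
\[
r_j(s)=\tau_j(s,0),\qquad \ell_j(s)=D\tau_j(s,0),\qquad
L\varphi=\sum_{j=1}^m\av{A_j(s)\varphi(-r_j(s))}.
\]
The equation $\dot v=Lv_t$ is the linearization of the averaged equation at $0$, obtained as usual by freezing the delays \cite{CH,HKWW}. From now on $\Delta$ and $\Phi$ refer to this $L$.

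The \emph{ripple} is the periodic $C^2$ function $u$ with $u'(s)=f(s,0)$ and $\av u=0$. Define $u^\eps_s\in\Cc$ by $u^\eps_s(\xi)=u(s+\xi/\eps)$. The substitution
\begin{equation}\label{sub}
x(t)=\eps\big(z(t)+u(t/\eps)\big)
\end{equation}
transforms \eqref{eq} into
\begin{equation}\label{res}
\dot z(t)=F^\eps(t/\eps,z_t),\qquad
F^\eps(s,\varphi)=\frac{f(s,\eps X_1,\dots,\eps X_m)-f(s,0)}{\eps},
\end{equation}
where
\[
X_j=\varphi(-\sigma_j)+u(s-\sigma_j/\eps),\qquad \sigma_j=\tau_j\big(s,\eps(\varphi+u_s^\eps)\big).
\]
The next lemma is the almost Lipschitz property of \cite{MNP}, with constants independent of $\eps$.

\begin{lemma}\label{bounds}
There are $\delta_0,C_0>0$ such that, whenever $\eps$, $\eps\|\varphi\|$ and $\eps\|\psi\|$ are at most $\delta_0$,
\begin{align}
|F^\eps(s,\varphi)|&\le C_0(1+\|\varphi\|),\label{growth}\\
|F^\eps(s,\psi)-F^\eps(s,\varphi)|&\le C_0\|\psi-\varphi\|\qquad\text{if }\eps\Lip\varphi\le1.\label{lip}
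\end{align}
\end{lemma}

\begin{proof}
By periodicity and compactness, $D\tau_j(s,\varphi)\to\ell_j(s)$ uniformly in $s$ as $\varphi\to0$. Thus $f$ and $\tau_j$ are Lipschitz in the state near zero, uniformly in $s$. Since $|X_j|\le\|\varphi\|+\sup|u|$, we obtain \eqref{growth}. If tildes refer to $\psi$, then
\begin{multline}\label{three}
\tilde X_j-X_j=(\psi-\varphi)(-\tilde\sigma_j)+\big[\varphi(-\tilde\sigma_j)-\varphi(-\sigma_j)\big]\\
+\big[u(s-\tilde\sigma_j/\eps)-u(s-\sigma_j/\eps)\big].
\end{multline}
As $|\tilde\sigma_j-\sigma_j|\le C\eps\|\psi-\varphi\|$, this gives \eqref{lip}.
\end{proof}

Now define
\begin{equation}\label{N}
\begin{split}
P^\eps(s,\varphi)&=\sum_{j=1}^mA_j(s)\,u\Big(s-\frac{r_j(s)}\eps-\ell_j(s)(u^\eps_s+\varphi)\Big),\\
N^\eps(\varphi)&=\av{P^\eps(s,\varphi)}.
\end{split}
\end{equation}
These maps and their first two derivatives in $\varphi$ are bounded, uniformly in all variables. We call a sequence $\eps_k\to0$ \emph{admissible with limit $N$} if $N^{\eps_k}(\varphi)\to N(\varphi)$ for all $\varphi\in\Cc$. In that case
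\begin{equation}\label{lim}
\dot z(t)=Lz_t+N(z_t)
\end{equation}
is called a \emph{limit equation} of \eqref{eq}.

\begin{lemma}\label{adm}
Every sequence $\eps_k\to0$ has an admissible subsequence. The limit $N$ of an admissible sequence is bounded, globally Lipschitz and $C^1$, and $DN^{\eps_k}(\varphi)\psi\to DN(\varphi)\psi$ for all $\varphi,\psi\in\Cc$.
\end{lemma}

\begin{proof}
The maps $N^\eps$ are uniformly bounded and uniformly Lipschitz on the separable space $\Cc$, so a diagonal argument gives the subsequence. Moreover,
\[
|N^\eps(\varphi+\rho\psi)-N^\eps(\varphi)-\rho DN^\eps(\varphi)\psi|\le C\rho^2\|\psi\|^2 .
\]
Dividing by a small $\rho>0$ shows that $DN^{\eps_k}(\varphi)\psi$ is a Cauchy sequence. This inequality, and the bound and Lipschitz estimate for $DN^\eps$, pass to the limit.
\end{proof}

To compare two solutions at any distance $\rho$, we put
\[
N_\rho(\varphi,\psi)=\int_0^1DN(\varphi+\nu\rho\psi)\psi\dd\nu\quad(0\le\rho<\infty),\qquad N_\infty=0.
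\]

\begin{lemma}\label{key}
Let $(\eps_k)$ be admissible with limit $N$, let $s_k\in\R$, and write $F_k(t,\cdot)=F^{\eps_k}(s_k+t/\eps_k,\cdot)$. Let $\rho_k>0$ satisfy $\rho_k\to\rho\in[0,\infty]$ and $\eps_k\rho_k\to0$. Suppose that continuous functions $z^k,v^k$ converge uniformly to $z,v$ on $[t_1-h,t_2]$, and that the $z^k$ have a common Lipschitz constant. Then
\begin{align}
\int_{t_1}^{t_2}F_k(t,z^k_t)\dd t&\to\int_{t_1}^{t_2}\big(Lz_t+N(z_t)\big)\dd t,\label{key1}\\
\int_{t_1}^{t_2}\frac{F_k(t,z^k_t+\rho_kv^k_t)-F_k(t,z^k_t)}{\rho_k}\dd t&\to\int_{t_1}^{t_2}\big(Lv_t+N_\rho(z_t,v_t)\big)\dd t.\label{key2}
\end{align}
\end{lemma}

\begin{proof}
Write $\eps=\eps_k$ and $s=s_k+t/\eps$. All error terms below are uniform in $t$. Let $\sigma_j,X_j$ correspond to $z^k_t$, and let $\tilde\sigma_j,\tilde X_j$ correspond to $z^k_t+\rho_kv^k_t$. Both histories tend to zero after multiplication by $\eps$. Hence (A2) gives
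\begin{equation}\label{sig}
\frac{\sigma_j}\eps=\frac{r_j(s)}\eps+\ell_j(s)(u^\eps_s+z_t)+o(1),\qquad
\frac{\tilde\sigma_j-\sigma_j}{\eps\rho_k}=\ell_j(s)v_t+o(1).
\end{equation}
By the first relation and (A1),
\begin{equation}\label{int1}
F_k(t,z^k_t)=\sum_jA_j(s)z(t-r_j(s))+P^\eps(s,z_t)+o(1).
\end{equation}

Next divide \eqref{three} by $\rho_k$. The first term becomes $v(t-r_j(s))+o(1)$, and the second is $O(\eps)$. If $\rho=\infty$, the third is $O(1/\rho_k)$, because $u$ is bounded. If $\rho<\infty$, then by \eqref{sig} the third term is
\[
-\big(\ell_j(s)v_t\big)\int_0^1u'\Big(s-\frac{r_j(s)}\eps-\ell_j(s)(u^\eps_s+z_t+\nu\rho v_t)\Big)\dd\nu+o(1).
\]
Since $\eps X_j$ and $\eps\tilde X_j$ tend to zero, the mean value formula for $f$ shows that the integrand on the left of \eqref{key2} equals
\begin{equation}\label{int2}
\sum_jA_j(s)v(t-r_j(s))+\int_0^1DP^\eps(s,z_t+\nu\rho v_t)v_t\dd\nu+o(1),
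\end{equation}
with the integral omitted when $\rho=\infty$.

Both \eqref{int1} and \eqref{int2} have the form $G_k(s,t)+o(1)$. The functions $G_k$ are $2\pi$--periodic in $s$, uniformly bounded, and equicontinuous in $t$ uniformly in $k$ and $s$. Divide $[t_1,t_2]$ into intervals of length $2\pi\eps$ and a shorter remainder, and freeze the second argument on each interval. This gives
\[
\int_{t_1}^{t_2}G_k(s_k+t/\eps,t)\dd t=\int_{t_1}^{t_2}\av{G_k(s,t)}\dd t+o(1).
\]
Lemma \ref{adm} and dominated convergence complete the proof.
\end{proof}

\section{Existence and stability of periodic solutions}

In this section and the next, \emph{periodic solution} means a solution of period $2\pi\eps$. For $\zeta\in\R^n$ we put $E(\zeta)=L\zeta+N(\zeta)$, so that the zeros of $E$ are the equilibria of \eqref{lim}.

\begin{lemma}\label{fixed}
Let $(\eps_k)$ be admissible with limit $N$. Let $\mathcal B\subset\R^n$ be a closed ball and $J$ an invertible matrix such that $\zeta\mapsto\zeta-J^{-1}E(\zeta)$ maps $\mathcal B$ into its interior. Then, for large $k$, equation \eqref{res} with $\eps=\eps_k$ has a periodic solution that stays within $O(\eps_k)$ of a point of $\mathcal B$.
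\end{lemma}

\begin{proof}
Put $R=2C_0(2+\max_{\mathcal B}|\zeta|)$. Let $\mathcal S_k$ be the compact convex set of $2\pi\eps_k$--periodic functions $z$ with $\Lip z\le R$ and mean $\bar z\in\mathcal B$. On this set $|z-\bar z|\le2\pi\eps_kR$.

Let $\bar F(z)$ be the mean of $t\mapsto F^{\eps_k}(t/\eps_k,z_t)$. It differs from the integral over $[0,1]$ by $O(\eps_k)$. Every sequence $z^k\in\mathcal S_k$ has a subsequence that converges uniformly to a constant. Therefore \eqref{key1} gives $\sup_{\mathcal S_k}|\bar F(z)-E(\bar z)|\to0$.

Let $\mathcal Tz$ be the periodic function with derivative $F^{\eps_k}(t/\eps_k,z_t)-\bar F(z)$ and mean $\bar z-J^{-1}\bar F(z)$. For large $k$, the preceding limit and \eqref{growth} show that the continuous map $\mathcal T$ sends $\mathcal S_k$ into itself. Schauder's theorem gives a fixed point. It satisfies $\bar F(z)=0$, and hence it solves \eqref{res}.
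\end{proof}

The part of the classical theorem that always survives is the following.

\begin{theorem}[Existence and localization]\label{exist}
Suppose that $\det\Delta$ has no zero on the imaginary axis. Then there are $\eps_0,\delta,K>0$ such that, for $\eps\le\eps_0$, the following hold.
\begin{enumerate}[label=\rm(\alph*)]
\item Equation \eqref{eq} has a periodic solution with $\sup|x|\le K\eps$.
\item Every entire solution with $\sup|x|\le\delta$ satisfies $\sup|x|\le K\eps$.
\item Let $z^k$ correspond by \eqref{sub} to such entire solutions along an admissible sequence, and let $t_k\in\R$. Then a subsequence of $z^k(t_k+\cdot)$ converges locally uniformly to a bounded entire solution of \eqref{lim}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J=-\Delta(0)$, so that $\zeta-J^{-1}E(\zeta)=-J^{-1}N(\zeta)$. All limits $N$ have a common bound. Thus Lemma \ref{fixed} applies, with one fixed large ball, to every admissible sequence. By Lemma \ref{adm}, this proves (a).

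If (b) fails, there are an admissible sequence and entire solutions $z^k$ of \eqref{res} such that $\rho_k=\sup|z^k|\to\infty$ and $\eps_k\rho_k\to0$. Choose $t_k$ with $|z^k(t_k)|\ge\rho_k/2$, and let $v^k=z^k(t_k+\cdot)/\rho_k$. By \eqref{growth}, the $v^k$ have a common Lipschitz constant. A subsequence therefore converges locally uniformly to a function $v$ with $|v|\le1$ and $|v(0)|\ge1/2$. Apply \eqref{key2} with $s_k=t_k/\eps_k$ and with the zero function in place of $z^k$. Since $F_k(t,0)/\rho_k\to0$, we get $\dot v=Lv_t$ on $\R$. This contradicts Theorem \ref{linear}(i).

Finally, (c) follows from (b), \eqref{growth} and \eqref{key1}.
\end{proof}

We now compare other solutions with a periodic one. Uniformly bounded periodic solutions $p^k$ of \eqref{res} have a common Lipschitz constant and periods tending to zero. By \eqref{key1}, along an admissible sequence a subsequence of them converges uniformly to an equilibrium of \eqref{lim}. If $p$ belongs to such a family, $\eps$ is small and $z$ is any solution, then \eqref{lip} gives
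\begin{equation}\label{gron}
|\dot z(t)-\dot p(t)|\le C_0\|z_t-p_t\|,\qquad \|z_t-p_t\|\le e^{C_0(t-t_0)}\|z_{t_0}-p_{t_0}\|.
\end{equation}
The solution $z$ exists, and \eqref{gron} holds, at least while the last expression is below $\delta_0/(2\eps)$.

\begin{lemma}\label{diff}
Let $(\eps_k)$ be admissible with limit $N$, and let the periodic solutions $p^k$ converge uniformly to an equilibrium $\zeta$. Let $z^k$ be solutions starting at times $t_k$. Suppose that $\rho_k=\|z^k_{t_k}-p^k_{t_k}\|>0$ satisfies $\rho_k\to\rho\in[0,\infty]$ and $\eps_k\rho_k\to0$. Then a subsequence of
\[
v^k=\rho_k^{-1}(z^k-p^k)(t_k+\cdot)
\]
converges locally uniformly on $[0,\infty)$ to a function $v$ that satisfies
\begin{equation}\label{var}
\dot v(t)=Lv_t+N_\rho(\zeta,v_t)
\end{equation}
for $t\ge h$. If $v^k_0\to\psi$ in $\Cc$, then $v$ is the solution of \eqref{var} on $t\ge0$ with $v_0=\psi$.
\end{lemma}

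\begin{proof}
By \eqref{gron}, on each interval $[0,T]$ the $v^k$ are defined for large $k$, and they are uniformly bounded and uniformly Lipschitz. Apply the Arzel\`a--Ascoli theorem and then \eqref{key2}, with $p^k(t_k+\cdot)$ in place of $z^k$.
\end{proof}

Equation \eqref{var} covers three regimes. For $\rho=0$ it is the linearization of \eqref{lim} at $\zeta$. For $0<\rho<\infty$ it says that $\zeta+\rho v$ solves \eqref{lim}. For $\rho=\infty$ it is $\dot v=Lv_t$.

We say that $p$ \emph{halves at range $\rho_0$ in time $T$} if every solution with $\|z_{t_0}-p_{t_0}\|\le\rho_0$ satisfies \eqref{gron} on $[t_0,t_0+T]$ and has $\|z_t-p_t\|\le\frac12\|z_{t_0}-p_{t_0}\|$ for some $t\in[t_0+1,t_0+T]$. By iteration, such a solution then satisfies
\begin{equation}\label{halve}
\|z_t-p_t\|\le2e^{C_0T}\,2^{-(t-t_0)/T}\|z_{t_0}-p_{t_0}\|,\qquad t\ge t_0.
\end{equation}

\begin{theorem}[Stability and instability]\label{persist}
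Let $(\eps_k)$ be admissible with limit $N$. Let $\zeta$ be an equilibrium of \eqref{lim} at which $0$ is not a characteristic root. Then, for large $k$, equation \eqref{res} has periodic solutions $p^k$ that converge uniformly to $\zeta$. For large $k$, they are exponentially stable if $\zeta$ is linearly stable, and they are unstable if some characteristic root at $\zeta$ has positive real part.
\end{theorem}

\begin{proof}
We treat the three assertions in turn.

\st{1} The solutions $p^k$ exist. The matrix $J=DE(\zeta)$ is invertible, and Lemma \ref{fixed} applies to every small ball centered at $\zeta$. It remains to let the radius tend to zero slowly with $k$.

\st{2} If $\zeta$ is linearly stable, there is an integer $T$ such that $p^k$ halves at range $e^{-C_0T}/T$ in time $T$ for all large $k$. Otherwise, let $T\to\infty$ and choose counterexamples along a subsequence of $k$. Lemma \ref{diff}, with $\rho=0$, gives a solution of the linearization with $\|v_t\|\ge1/2$ for all $t\ge h+1$. This is impossible. Exponential stability now follows from \eqref{halve}.

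\st{3} If some root has positive real part, then $p^k$ is unstable for large $k$. Let $S(t)$ be the solution operator of the linearization at $\zeta$. Theorem \ref{linear}(i), with a suitable $\beta>0$, gives a splitting $\psi=\psi^++\psi^-$ with $\Cc^+\ne\{0\}$, a time $T\ge h$ and a number $\Lambda\ge4$ such that
\[
\|S(T)\psi^+\|\ge\Lambda\|\psi^+\|,\qquad \|S(T)\psi^-\|\le(\Lambda-2)\|\psi^-\|.
\]
Let $\Pi$ bound the norms of the two projections. Choose $R\ge\Pi C_0e^{C_0T}$ so large that the cone
\[
\mathcal K=\{\psi\in\Cc:\ \|\psi^-\|\le\|\psi^+\|,\ \Lip\psi\le R\|\psi\|\}
\]
contains $\Cc^+$. For a solution $z$, write $\psi=z_{t_0}-p^k_{t_0}$ and $\tilde\psi=z_{t_0+T}-p^k_{t_0+T}$. The unit vectors of $\mathcal K$ form a compact set. Hence Lemma \ref{diff}, with $\rho=0$, shows by contradiction that there is $\rho_0>0$ such that, for all large $k$ and all $t_0$,
\[
\|\tilde\psi-S(T)\psi\|\le\frac{\|\psi\|}{2\Pi}\le\frac{\|\psi^+\|}{\Pi}\qquad\text{if }\psi\in\mathcal K,\ \|\psi\|\le\rho_0 .
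\]
It follows that $\|\tilde\psi^+\|\ge(\Lambda-1)\|\psi^+\|\ge\|\tilde\psi^-\|$. Also $\|\psi\|\le2\|\psi^+\|\le\|\tilde\psi^+\|\le\Pi\|\tilde\psi\|$, so \eqref{gron} gives
\[
\Lip\tilde\psi\le C_0e^{C_0T}\|\psi\|\le R\|\tilde\psi\|.
\]
Thus $\tilde\psi\in\mathcal K$, and the component in $\Cc^+$ has at least tripled. By iteration, every nonzero perturbation in $\Cc^+$ eventually exceeds $\rho_0$.
\end{proof}

\section{Periodic averaging principle on the infinite interval}

We now add the classical stability hypothesis.
\begin{enumerate}[label=(A\arabic*),start=4]
\item All zeros of $\det\Delta$ have negative real parts.
\end{enumerate}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}. Equation \eqref{eq} has property {\rm(HL)} if and only if every limit equation \eqref{lim} has an equilibrium that is linearly stable and attracts all its solutions.
\end{theorem}

\begin{proof}
We prove the two implications separately.

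\st{1} The condition is sufficient. Let $p^\eps$ be the uniformly bounded periodic solutions of \eqref{res} given by Theorem \ref{exist}(a). We claim that, for some large integer $T$ and all $\eps\le1/T$, the solution $p^\eps$ halves at range $e^{-C_0T}/(T\eps)$ in time $T$.

Suppose not. For each large $T=k$ we then find $\eps_k\le1/k$ and a solution $z^k$ that, in the notation of Lemma \ref{diff}, satisfies
\[
0<\eps_k\rho_k\le e^{-C_0k}/k,\qquad \|v^k_t\|>1/2\quad\text{for }1\le t\le k.
\]
Pass to a subsequence such that $(\eps_k)$ is admissible, $\rho_k\to\rho\in[0,\infty]$, and $p^{\eps_k}$ converges to an equilibrium $\zeta$ of the limit equation. This must be the attracting equilibrium. Lemma \ref{diff} gives a solution of \eqref{var} with $\|v_t\|\ge1/2$ for $t\ge h+1$. However, every solution of \eqref{var} tends to zero. This follows from the linear stability of $\zeta$ if $\rho=0$, from its global attractivity if $0<\rho<\infty$, and from (A4) if $\rho=\infty$. The claim is proved.

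In the variable $x$, the range is $e^{-C_0T}/T$, which does not depend on $\eps$. Hence \eqref{halve} gives (HL), with $\delta=e^{-C_0T}/(2T)$ and a sufficiently small $\eps_0$.

\st{2} The condition is necessary. Let $(\eps_k)$ be admissible with limit $N$, and let $p^k$ correspond to the solutions $x^{\eps_k}$ in (HL). Along a subsequence, $p^k$ converges to an equilibrium $\zeta$. Fix $\psi\in\Cc$ with $\|\psi\|=1$ and $\rho\in[0,\infty)$. Choose positive numbers $\rho_k\to\rho$ and solutions with $z^k_0=p^k_0+\rho_k\psi$. By (HL) and Lemma \ref{diff}, the solution of \eqref{var} with $v_0=\psi$ satisfies $\|v_t\|\le Ke^{-\kappa t}$. The case $\rho=0$ gives the linear stability of $\zeta$, and the cases $\rho>0$ give its global attractivity.
\end{proof}

\begin{corollary}\label{sufficient}
Assume {\rm(A1)--(A4)}. Property {\rm(HL)} holds if each index $j$ satisfies one of the following conditions.
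\begin{enumerate}[label=\rm(\alph*)]
\item $r_j$ is $C^1$, and $r_j'(s)\ne0$ for almost every $s$ at which $\ell_j(s)\ne0$.
\item $A_j$, $r_j$ and $\ell_j$ are independent of $s$, and $\ell_j$ is given by an integrable kernel on $[-h,0]$.
\end{enumerate}
It also holds if every limit $N$ satisfies
\begin{equation}\label{gain}
\Lip N\cdot\int_0^\infty|\Phi(t)|\dd t<1 .
\end{equation}
\end{corollary}

\begin{proof}
For the first assertion it suffices to show that $N^\eps(\varphi)-N^\eps(0)\to0$ for each $\varphi$. Every limit $N$ is then constant, and Theorem \ref{main} applies by (A4). We consider the $j$th term of \eqref{N}.

In case (a), let $\mathcal O=\{s\in(0,2\pi):\ell_j(s)\ne0\}$. Outside $\mathcal O$ the integrand does not depend on $\varphi$. On $\mathcal O$, expand $u$ in its absolutely convergent Fourier series, which has no constant term. The mode $\nu\neq0$ contributes
\[
\int_{\mathcal O}g^\eps(s)e^{-i\nu r_j(s)/\eps}\dd s,\qquad
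g^\eps(s)=A_j(s)e^{i\nu(s-\ell_j(s)(u_s^\eps+\varphi))}.
\]
The map $s\mapsto u^\eps_s$ is Lipschitz uniformly in $\eps$, so the $g^\eps$ form a relatively compact family of continuous functions. It is therefore enough to treat a fixed amplitude $g$. Up to a null set, $\mathcal O$ is a countable union of intervals on which $r_j'\neq0$. On each of them we take $r_j$ as the variable and apply the Riemann--Lebesgue lemma. Thus the integral tends to zero.

In case (b), the Riemann--Lebesgue lemma gives $\ell_ju_s^\eps\to0$ uniformly in $s$. The term therefore equals $A_j\av{u(s-r_j/\eps-\ell_j\varphi)}+o(1)=o(1)$.

Finally, assume \eqref{gain} and call its left--hand side $\beta$. As $N$ is bounded, Brouwer's theorem gives an equilibrium $\zeta=\Delta(0)^{-1}N(\zeta)$. Let $v$ be a solution of \eqref{lim} minus $\zeta$, or a solution of the linearization at $\zeta$. Then $\dot v=Lv_t+g$ with $|g(t)|\le\Lip N\,\|v_t\|$. By Theorem \ref{linear}(ii),
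\[
\sup_{[0,t]}|v|\le C\|v_0\|+\beta\sup_{[-h,t]}|v|,
\]
so $v$ is bounded. The same formula then gives $\limsup|v|\le\beta\limsup|v|$. Hence $v\to0$.
\end{proof}

\begin{remark}
Condition (a) includes constant delays. Condition (b) includes additively forced equations with a threshold delay, defined by $\int_{t-\tau}^t\gamma(x(\sigma))\dd\sigma=1$ with $\gamma\in C^1$ and $\inf\gamma>1/h$. In both cases the forcing may be arbitrarily large.
\end{remark}

Delays that depend on the present state behave in the opposite way. Consider
\begin{equation}\label{add}
\dot x(t)=g\big(x(t),x(t-\tau(x(t)))\big)+q(t/\eps),
\end{equation}
where $g$ and $\tau\colon\R^n\to[0,h]$ are $C^1$ and $g(0,0)=0$. By a \emph{forcing} we mean a $2\pi$--periodic $C^1$ function $q$ with zero mean. Let $A$ and $B$ be the two partial derivatives of $g$ at $(0,0)$, and put $r=\tau(0)$ and $\ell=D\tau(0)$. Then $\Delta(\lambda)=\lambda I-A-Be^{-\lambda r}$.

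\begin{theorem}\label{dichotomy}
Assume that \eqref{add} satisfies {\rm(A4)}.
\begin{enumerate}[label=\rm(\alph*)]
\item If $\ell\Delta(\lambda)^{-1}B=0$ for all $\lambda>0$, then {\rm(HL)} holds for every forcing.
\item Otherwise, there are a $C^\infty$ forcing and an interval $I$ of positive length such that, for all small $\eps$ with $r/\eps\in I+2\pi\mathbb Z$, equation \eqref{add} has an unstable periodic solution of size $O(\eps)$. In particular, {\rm(HL)} fails.
\end{enumerate}
For $n=1$, the second case occurs exactly when $\ell B\ne0$.
\end{theorem}

\begin{proof}
By \eqref{N}, $N^\eps(\varphi)=B\Psi(r/\eps+\ell\varphi(0))$, where $\Psi(\sigma)=\av{u(s-\ell u(s)-\sigma)}$. Hence the limit equations are
\begin{equation}\label{lure}
\dot z(t)=Az(t)+Bz(t-r)+B\Psi\big(\alpha+\ell z(t)\big),
\end{equation}
where $\alpha$ is a limit of $r/\eps$ modulo $2\pi$.

\st{1} Assertion (a) holds. Uniqueness of the Laplace transform gives $\ell\Phi(t)B=0$. By Theorem \ref{linear}(ii), every solution of \eqref{lure} satisfies $\ell z(t)\to0$. It therefore tends to the equilibrium $\Delta(0)^{-1}B\Psi(\alpha)$. The characteristic function there is
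\[
\det\Delta(\lambda)\,\big(1-\ell\Delta(\lambda)^{-1}B\Psi'(\alpha)\big)=\det\Delta(\lambda),
\]
and Theorem \ref{main} applies.

\st{2} As $a$ ranges over the smooth real $2\pi$--periodic functions with zero mean, the numbers $\av{a'(\pi+s-a(s))}$ are dense in $\R$. Let $a_0$ be smooth, odd and periodic, with $a_0(s)=s$ on $[-1,1]$. Let $\chi$ be smooth and odd, with support in $[-1,1]$ and $\chi'(0)=1$. For $b\in\R$ and small $\eta>0$, define
\[
a_\eta(s)=a_0(s)+b\eta\,\chi\big((s-\pi)/\eta\big),\qquad 0\le s\le2\pi,
\]
and extend it periodically. This function has zero mean, and its derivative is bounded independently of $\eta$. For $s\ne\pi$, it coincides with $a_0$ near $s$ once $\eta$ is small, while $a_\eta'(\pi)=a_0'(\pi)+b$. Let $\mathcal Z$ be the set of $s\in[0,2\pi]$ with $s-a_0(s)\in2\pi\mathbb Z$. Its measure $|\mathcal Z|$ is at least $2$. By dominated convergence, as $\eta\to0$,
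\[
\av{a_\eta'(\pi+s-a_\eta(s))}\to\av{a_0'(\pi+s-a_0(s))}+\frac{b|\mathcal Z|}{2\pi}.
\]
Since $b$ is arbitrary, the statement follows.

\st{3} Assertion (b) holds. Here $\ell\ne0$, so $r>0$ because $\tau\ge0$. Choose $\lambda_0>0$ with $\ell\Delta(\lambda_0)^{-1}B\ne0$. There is a vector $\mathbf e$ such that $\ell\mathbf e=1$ and $w(\lambda_0)\ne0$, where $w(\lambda)=\ell\Delta(\lambda)^{-1}B\mathbf e$. Take $q=a'\mathbf e$, so that $u=a\mathbf e$ and
\[
\Psi=\Psi_0\mathbf e,\qquad \Psi_0(\sigma)=\av{a(s-a(s)-\sigma)}.
\]
By Statement 2, we can choose $a$ so that
\begin{equation}\label{open}
\Psi_0'(\sigma)w(\lambda_0)>1,\qquad \Psi_0'(\sigma)w(0)\ne1
\end{equation}
at $\sigma=-\pi$, and hence on a closed interval around $-\pi$.

For $\sigma$ in that interval, $\zeta=\Delta(0)^{-1}B\Psi(\sigma)$ is an equilibrium of \eqref{lure} with $\alpha=\sigma-w(0)\Psi_0(\sigma)$. By \eqref{open}, ${\rm d}\alpha/{\rm d}\sigma\ne0$, so these values of $\alpha$ fill a closed interval $I$ of positive length. The characteristic function at $\zeta$ is $\det\Delta(\lambda)\,(1-\Psi_0'(\sigma)w(\lambda))$. It does not vanish at $0$. It has a real zero larger than $\lambda_0$, because $w(\lambda)\to0$ as $\lambda\to\infty$.

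Every sequence $\eps_k\to0$ with $r/\eps_k\in I+2\pi\mathbb Z$ has a subsequence along which $r/\eps_k$ converges modulo $2\pi$ to a point of $I$. Theorem \ref{persist} applies to that subsequence, and the equilibria $\zeta$ are uniformly bounded. This gives the unstable solutions in (b). Under (HL), the only periodic solution of size at most $\delta$ is $x^\eps$, which is stable. Hence (HL) fails.
\end{proof}

\begin{example}[Kepler's equation]
For \eqref{kepler} we have $u=c\sin s$. Recall that $\av{\cos(s-c\sin s)}=J_1(c)$ and $\av{\sin(s-c\sin s)}=0$. The limit equations are therefore
\[
\dot z(t)=-z(t-r)+\mu\sin(\alpha+z(t)),\qquad \mu=cJ_1(c),\quad\alpha\in\R .
\]
Their equilibria are $z=\sigma-\alpha$, where $\sigma$ solves Kepler's equation $\sigma-\mu\sin\sigma=\alpha$.

Since $r\le1/e$, there is $\lambda<0$ with $\lambda+e^{-\lambda r}=0$. The function $Y=e^{-\lambda t}\Phi$ satisfies $\dot Y=|\lambda|(Y(t)-Y(t-r))$, vanishes for $t<0$ and equals $1$ at $0$, so it is nondecreasing. Thus $\Phi>0$ and $\int_0^\infty|\Phi|=\Delta(0)^{-1}=1$. By \eqref{gain}, (HL) holds if $|\mu|<1$. If $|\mu|\ge1$, choose $\sigma$ with $\mu\cos\sigma=1$. The corresponding equilibrium has the characteristic root $0$, so (HL) fails.

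For $c=2$ we have $\mu\approx1.153\in(1,\pi/2)$. When $\alpha=0$, the equilibrium $0$ has a positive root, and $0$ is not a root. There are two more equilibria $\pm\zeta$, with $0<\zeta<\pi/2$ and $\mu\cos\zeta=\zeta\cot\zeta\in(0,1)$. They are linearly stable by the argument used for \eqref{gain}. Thus, for $\eps=r/(2\pi k)$ with $k$ large, \eqref{kepler} has two stable periodic solutions and an unstable one, all of size $O(\eps)$.
\end{example}

\begin{example}[Ikeda's equation]
Consider
\[
\dot x(t)=-x(t)+b\big[x(t-1)-x\big(t-1-x(t-1)\big)\big]+c\cos(t/\eps).
\]
Its averaged linearization is $\dot v=-v$. After the shift $s\mapsto s+1/\eps$ in \eqref{N}, we see that $N^\eps$ does not depend on $\eps$. The only limit equation is the Ikeda equation \cite{IM}
\[
\dot z(t)=-z(t)+\mu\sin z(t-1),\qquad \mu=bcJ_1(c).
\]
If $1<\mu<\pi/2$, the same reasoning gives two stable periodic solutions and an unstable one for \emph{all} small $\eps$. Along them the delay changes at a rate of at most $|c|+O(\eps)$, and $c$ can be made as small as we wish by increasing $b$. A bound on the delay rate therefore does not restore (HL).
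\end{example}

The dynamics at the scale $\eps$ can be much richer than multistability.

\begin{theorem}\label{universal}
Let $V$ be a smooth vector field on $\R^d$, let $\mathcal B$ be a closed ball with $0\notin\mathcal B$, and let $\eta>0$. There are finitely many $b_j,k_j\in\R^d$, and a vector field $V_*$ with $\|V_*-V\|_{C^1(\mathcal B)}<\eta$, such that the system
\begin{equation}\label{univ}
\begin{split}
\dot w(t)&=-w(t)+\cos(t/\eps),\\
\dot x(t)&=-x(t)+\sum_jb_j\,w\Big(t-1-\tanh\big(k_j\cdot x(t)+w(t-1)\big)\Big)
\end{split}
\end{equation}
has the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item Its averaged system is globally exponentially stable.
\item Let $w$ be the globally attracting periodic solution of the first equation. Then $z=x/\eps$ solves an ordinary differential equation whose maps $z(t_0)\mapsto z(t_0+t)$ converge to the flow of $V_*$ as $\eps\to0$. The convergence is in $C^1$ on compact sets, uniformly in $t_0$ and in bounded $t\ge0$.
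\end{enumerate}
For $d=3$ and a suitable choice of $V$, $\mathcal B$ and $\eta$, there is a nonempty open set of values $z(0)$ whose solutions in {\rm(b)} are bounded and have a positive Lyapunov exponent for all small $\eps$.
\end{theorem}

\begin{proof}
In the averaged system, $\dot w=-w$ and $|\dot x+x|\le\sum_j|b_j|\,\|w_t\|$. This proves (a).

The periodic solution is $w=\eps W(t/\eps,\eps)$, where $W(s,\eps)=(\sin s+\eps\cos s)/(1+\eps^2)$. With $s=(t-1)/\eps$ we obtain
\[
\dot z=-z+\sum_jb_jW\Big(s-\eps^{-1}\tanh\big(\eps(k_j\cdot z+W(s,\eps))\big),\eps\Big).
\]
The right--hand side is smooth in $(s,z,\eps)$, including at $\eps=0$, where its mean is
\[
V_*(z)=-z-J_1(1)\sum_jb_j\sin(k_j\cdot z).
\]
The convergence in (b) is the first averaging theorem for ordinary differential equations \cite[Chapter 2]{SVM}, applied to this equation together with its variational equation.

Since $\mathcal B$ and $-\mathcal B$ are disjoint, $V(z)+z$ extends from $\mathcal B$ to a smooth odd function that is periodic in each coordinate. Its Fourier series is a sine series and converges in $C^1$. As $J_1(1)\ne0$, a partial sum gives the required $b_j$ and $k_j$.

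For the last assertion, let $V$ contain the suspension of the Plykin attractor \cite{Pl} in a solid torus in the interior of $\mathcal B\subset\R^3$. For large $T$, the time--$T$ map sends a compact neighborhood of this hyperbolic attractor into its interior. It also maps a continuous cone field around the unstable direction strictly into itself, expanding its vectors by a factor greater than $2$. These conditions are open in $C^1$. For small $\eta$ and $\eps$ they hold for all the maps $z(t_0)\mapsto z(t_0+T)$. Every solution starting in the neighborhood therefore has a Lyapunov exponent of at least $(\log2)/T$.
\end{proof}

\section{Application to extremum seeking under state--dependent delays}

\subsection{Problem statement}

We take the setting of \cite[Section 5]{MOR}. The map to be maximized is
\[
Q(\theta)=y^*+\frac H2(\theta-\theta^*)^2,
\]
where $y^*$, $\theta^*$ and $H<0$ are unknown. The delay is a known $C^1$ function $D\colon\R\to[0,h]$. With a fixed amplitude $a>0$, the input, the delayed time and the measurement are
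\begin{equation}\label{plant}
\theta(t)=\hat\theta(t)+a\sin\omega t,\qquad \phi(t)=t-D(\theta(t)),\qquad y(t)=Q\big(\theta(\phi(t))\big).
\end{equation}
The estimate obeys $\dot{\hat\theta}=U$. The demodulated gradient and Hessian signals, the latter going back to \cite{GKN}, are
\begin{equation}\label{signals}
G(t)=\frac2a\sin(\omega\phi(t))\,y(t),\qquad \hat H(t)=-\frac8{a^2}\cos(2\omega\phi(t))\,y(t).
\end{equation}
Throughout this section $k,c>0$ are fixed gains, and \emph{periodic} means $2\pi/\omega$--periodic.

\subsection{Filtering in the current time}

The control law of \cite{MOR} is
\begin{equation}\label{old}
\dot U=-cU+ck(G+\Gamma),\qquad
\Gamma(t)=\hat H(t)\int_{\phi(t)}^t\frac{U(\sigma)\dd\sigma}{1-\hat H(\sigma)D'(G(\sigma))U(\sigma)}.
\end{equation}
This loop is not of the form \eqref{eq}, because the phase $\omega D(\theta)$ multiplies a signal of order one. The effect of the state on the phase is then stronger than in Section 4.

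\begin{theorem}\label{many}
Let $D$ be $C^\infty$, and suppose that the zeros of $D'$ in $[\theta^*-a,\theta^*+a]$ are simple. Suppose also that $d_\pm=D'(\theta^*\pm a)$ are nonzero and $|d_+|\ne|d_-|$. Then there are $\gamma,K>0$ such that, for all large $\omega$, the loop \eqref{plant}--\eqref{old} has at least $\gamma\sqrt\omega$ periodic solutions with
\[
\sup|\hat\theta-\theta^*|\le K/\sqrt\omega,\qquad \sup|U|\le K/\omega .
\]
At least one of them satisfies $\inf|\hat\theta-\theta^*|\ge\gamma/\sqrt\omega$.
\end{theorem}

\begin{proof}
For $|\xi|\le1$, put
\[
\psi(s)=s-\omega D(\theta^*+\xi+a\sin s),\qquad
b_\omega(\xi)=\frac2a\av{\sin\psi\;Q(\theta^*+\xi+a\sin\psi)}.
\]

\st{1} There is $C_1$ with the following property for large $\omega$. If $-1\le\xi_1<\xi_2\le1$, and $b_\omega(\xi_1)$ and $b_\omega(\xi_2)$ have opposite signs and moduli greater than $C_1/\omega$, then there is a periodic solution with $U=O(1/\omega)$ and $\hat\theta=\theta^*+\xi+O(\omega^{-2})$, where $\theta^*+\xi$ is the mean of $\hat\theta$ and $\xi\in(\xi_1,\xi_2)$.

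Let $C_2$ bound $|G|$ and $|\hat H|$ when $\sup|\hat\theta-\theta^*|\le2$. Let $\mathcal U$ be the set of continuous periodic functions with zero mean and $\sup|U|\le16\pi ckC_2/\omega$. Given $(\xi,U)\in[\xi_1,\xi_2]\times\mathcal U$, let $\hat\theta$ be the primitive of $U$ with mean $\theta^*+\xi$. Then
\[
\hat\theta=\theta^*+\xi+O(\omega^{-2}),\qquad \omega\phi(t)=\psi(\omega t)+O(1/\omega).
\]
For large $\omega$, the denominator in \eqref{old} exceeds $1/2$ and $\Gamma=O(1/\omega)$. Thus $g=G+\Gamma$ is periodic, $|g|\le2C_2$, and its mean satisfies $|\bar g-b_\omega(\xi)|\le C_1/\omega$ for some $C_1$.

Let $U^+$ be the periodic solution of $\dot U^+=-cU^++ck(g-\bar g)$. It has zero mean, so
\[
\sup|U^+|\le\frac{2\pi}\omega\big(c\sup|U^+|+4ckC_2\big).
\]
Hence $U^+\in\mathcal U$ when $\omega\ge4\pi c$. Let $\xi^+$ be the point of $[\xi_1,\xi_2]$ nearest to $\xi+\bar g\,\operatorname{sign}b_\omega(\xi_1)$. The map $(\xi,U)\mapsto(\xi^+,U^+)$ is continuous and has relatively compact range, so it has a fixed point. The sign conditions exclude $\xi=\xi_1$ and $\xi=\xi_2$. Therefore $\bar g=0$, and the fixed point solves the loop.

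\st{2} Let $\beta_1=2y^*/a+3Ha/4$ and $\beta_3=-Ha/4$. There are constants $c_j^\pm\ne0$, and bounded real numbers $\kappa_\omega$ independent of $\xi$, such that, uniformly for bounded $\sqrt\omega\,\xi$,
\begin{equation}\label{asym}
\begin{split}
\sqrt\omega\,b_\omega(\xi)={}&H\sqrt\omega\,\xi+\kappa_\omega\\
&+\sum_{j\in\{1,3\}}\sum_\pm\beta_j\operatorname{Im}\big(c_j^\pm e^{-ij\omega D(\theta^*+\xi\pm a)}\big)+O(\omega^{-1/2}).
\end{split}
\end{equation}
Indeed, expanding $Q$ gives
\[
b_\omega(\xi)=H\xi+\beta_1\av{\sin\psi}+\beta_3\av{\sin3\psi}-H\xi\av{\cos2\psi}+\frac{H\xi^2}a\av{\sin\psi}.
\]
The critical points of $s\mapsto D(\theta^*+\xi+a\sin s)$ are $s=\pm\pi/2$ and the points at which the argument of $D$ is a zero of $D'$. By hypothesis they are nondegenerate for small $\xi$. The critical values are $D(\theta^*+\xi\pm a)$ for the first kind, and they are independent of $\xi$ for the second. Apply Theorem \ref{phase} to $\av{e^{ij\psi}}$ for $j=1,2,3$, and replace the smooth coefficients by their values at $\xi=0$. The last two terms of $b_\omega$ are $O(1/\omega)$. The critical points of the second kind contribute $\kappa_\omega$, and \eqref{asym} follows.

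\st{3} The function $b_\omega$ changes sign at least a constant times $\sqrt\omega$ times. Write $\xi=\xi_0+\sigma/\omega$, with $\sqrt\omega\,\xi_0$ and $\sigma$ bounded. Up to $O(\omega^{-1/2})$, the double sum in \eqref{asym} equals
\[
T_\alpha(\sigma)=\sum_{j\in\{1,3\}}\sum_\pm\beta_j\operatorname{Im}\big(c_j^\pm e^{-ij(\alpha_\pm+d_\pm\sigma)}\big),\qquad
\alpha_\pm=\omega D(\theta^*+\xi_0\pm a).
\]
This trigonometric sum has no constant term. Its highest frequency $3\max|d_\pm|$ occurs exactly once, with a nonzero coefficient. Hence, for every $\alpha=(\alpha_+,\alpha_-)$, it has zero mean and positive mean square on $[0,\infty)$, and it takes both signs there. By compactness of the torus of phases, there are $\Lambda,m_0>0$ such that every $T_\alpha$ takes a value above $3m_0$ and a value below $-3m_0$ on $[0,\Lambda]$.

The interval $\{\xi:|H\sqrt\omega\,\xi+\kappa_\omega|\le m_0\}$ has length $2m_0/(|H|\sqrt\omega)$. Divide it into consecutive subintervals of length $\Lambda/\omega$, discarding the remainder. For large $\omega$, each subinterval contains a point with $b_\omega>m_0/\sqrt\omega$ and a point with $b_\omega<-m_0/\sqrt\omega$. Statement 1 gives a periodic solution for each subinterval, and these solutions have different means. The first and last means differ by at least $m_0/(|H|\sqrt\omega)$. This proves both assertions of the theorem.
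\end{proof}

\begin{remark}
Under these hypotheses, no periodic solution of \eqref{old} attracts a neighborhood of $(\theta^*,0)$ that is independent of $\omega$. We do not determine which of the solutions are stable. The hypotheses hold for the data simulated in \cite{MOR}, namely $D(\theta)=\frac12\sin^25\theta$, $\theta^*=8$ and $a=0.2$, for which $d_-\approx1.28$ and $d_+\approx0.78$. The theorem is asymptotic and makes no claim about the value $\omega=8$ used there.

In \cite{MOR} it is also assumed that $\frac{\rm d}{{\rm d}t}D(\theta(t))<1$. For fixed $a$, and $D$ nonconstant on $[\theta^*-a,\theta^*+a]$, this cannot hold along a periodic solution near the optimum when $\omega$ is large. Indeed, a periodic function with derivative below $1$ has oscillation at most $2\pi/\omega$.
\end{remark}

\subsection{Predictor feedback with filtering in the delayed time}

The signals \eqref{signals} have the correct means with respect to ${\rm d}\phi$, rather than ${\rm d}t$. We therefore filter them by a measure differential equation. Let $Z=(Z_1,Z_2,Z_3)$ and $W=(G,\hat H,\hat\theta\circ\phi)$, and set
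\begin{equation}\label{new}
\begin{split}
Z(t)&=Z(0)+c\int_0^t\big(W(\sigma)-Z(\sigma)\big)\dd\phi(\sigma),\\
\dot{\hat\theta}&=U=k\big[Z_1+Z_2(\hat\theta-Z_3)\big].
\end{split}
\end{equation}
The second line follows the predictor idea of \cite{OKT}: an old gradient is corrected by the Hessian times the subsequent displacement. The integrator $\phi$ need not be monotone. Its derivative $1-D'(\theta)(U+a\omega\cos\omega t)$ is available to the controller. The initial data are a continuous history $\hat\theta_0$ on $[-h,0]$ and a vector $Z(0)$.

A known bounded delay could also be padded to a constant one by storing the measurements. The law \eqref{new} instead uses each measurement when it arrives.

\subsection{Stability and convergence}

Let $Z^*=(0,H,\theta^*)$.

\begin{theorem}\label{es}
Let $D\colon\R\to[0,h]$ be $C^1$, and let $a,k,c>0$ and $H<0$. There are $K,\kappa>0$ such that, for large $\omega$, the loop \eqref{plant}, \eqref{signals}, \eqref{new} has a periodic solution $(\hat\theta^\omega,Z^\omega)$ within $K/\omega$ of $(\theta^*,Z^*)$, with the following property. For every $R>0$ there are $\omega_R$ and $K_R$ such that, if $\omega\ge\omega_R$, every solution with $\|\hat\theta_0-\theta^*\|+|Z(0)-Z^*|\le R$ exists for $t\ge0$ and satisfies
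\[
d(t)\le K_Re^{-\kappa t}d(0),\qquad d(t)=\|\hat\theta_t-\hat\theta^\omega_t\|+|Z(t)-Z^\omega(t)|.
\]
In particular,
\[
\limsup_{t\to\infty}|\theta(t)-\theta^*|\le a+\frac K\omega,\qquad
\limsup_{t\to\infty}|y(t)-y^*|\le\frac{|H|}2\Big(a+\frac K\omega\Big)^2 .
\]
\end{theorem}

\begin{proof}
We first bring the loop into the form \eqref{eq}.

\st{1} The loop reduces to an equation satisfying (A1)--(A3), with $\eps=1/\omega$. We have $W=w(\omega\phi,\hat\theta\circ\phi)$, where
\[
w(s,\vartheta)=\Big(\frac2a\sin s\;Q(\vartheta+a\sin s),\ -\frac8{a^2}\cos2s\;Q(\vartheta+a\sin s),\ \vartheta\Big).
\]
The mean of $w$ in $s$ is $(H(\vartheta-\theta^*),H,\vartheta)$. Given a solution of the loop, define $Y$ for $t\ge-h$ by
\begin{equation}\label{Y}
\dot Y=c\big(w(\omega t,\hat\theta(t))-Y\big),\qquad Y(\phi(0))=Z(0).
\end{equation}
The function $\phi$ is $C^1$ for $t\ge0$. By the chain rule, $Y\circ\phi$ and $Z$ solve the same linear initial value problem. Hence $Z=Y\circ\phi$. Put
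\[
e_1=Y_1-H(Y_3-\theta^*),\quad e_2=Y_2-H,\quad e_3=Y_3-\theta^*,\quad\tilde\theta=\hat\theta-\theta^*.
\]
Then $x=(e_1,e_2,e_3,\tilde\theta)$ satisfies
\begin{equation}\label{std}
\begin{split}
\dot e_i&=-ce_i+q_i(\omega t,\tilde\theta)\quad(i=1,2),\qquad \dot e_3=c(\tilde\theta-e_3),\\
\dot{\tilde\theta}&=kH\tilde\theta+k\big[e_1(\phi(t))+e_2(\phi(t))\big(\tilde\theta-e_3(\phi(t))\big)\big],
\end{split}
\end{equation}
where $q_1=c(w_1-H\tilde\theta)$ and $q_2=c(w_2-H)$ are smooth and have zero mean in the phase. This has the form \eqref{eq}, with $\tau_1=0$ and $\tau_2(s,\varphi)=D(\theta^*+\varphi_4(0)+a\sin s)$. Conversely, a solution of \eqref{std} whose history satisfies \eqref{Y} gives a solution of the loop through $Z=Y\circ\phi$. This applies in particular to periodic solutions of \eqref{std}.

\st{2} System \eqref{std} has property (HL). Its averaged linearization is
\begin{gather*}
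\dot v_1=-cv_1,\qquad\dot v_2=-cv_2,\qquad\dot v_3=c(v_4-v_3),\\
\dot v_4=kHv_4+k\av{v_1(t-r_2(s))}.
\end{gather*}
Thus $\det\Delta(\lambda)=(\lambda+c)^3(\lambda-kH)$, and (A4) holds for every delay. Moreover,
\[
\ell_2(s)\varphi=D'(\theta^*+a\sin s)\varphi_4(0),\qquad r_2'(s)=aD'(\theta^*+a\sin s)\cos s .
\]
Hence $r_2'(s)\ne0$ whenever $\ell_2(s)\ne0$ and $\cos s\ne0$. Corollary \ref{sufficient}(a) applies. Let $x^\omega$, $\delta$ and $\kappa$ be given by (HL). The corresponding periodic solution of the loop is within $O(1/\omega)$ of $(\theta^*,Z^*)$.

\st{3} For large $\omega$, solutions with data of size at most $R$ stay in a bounded set and satisfy $\|x_T\|\le\delta$, where the set and the time $T$ are independent of $\omega$. Let $R_1$ be a number to be chosen. We write $C$ for constants that may depend on $R$, and $C'$ for constants that may also depend on $R_1$. None of them depends on $\omega$. By \eqref{Y}, $\|x_0\|\le C$.

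While $\|x_t\|\le R_1$, we have $|\dot{\tilde\theta}|\le C'$. Integrating by parts in the variation of constants formula, with the periodic primitives of $q_i$ in the phase, gives
\[
|e_1(t)|+|e_2(t)|\le Ce^{-ct}+C'/\omega .
\]
Let $\beta=\frac12\min\{c,k|H|\}$ and $M(t)=\|(e_3,\tilde\theta)_t\|$. Treating the bracket in \eqref{std} as a forcing term, we obtain
\[
M(t)\le Ce^{-\beta t}+\frac{C'}\omega+C\int_0^te^{-\beta(t-\sigma)}e^{-c\sigma}M(\sigma)\dd\sigma .
\]
Gronwall's inequality for $e^{\beta t}M(t)$ yields $\|x_t\|\le Ce^{-\beta t}+C'/\omega$. Choose $R_1=C+2$ with this last constant $C$, and then take $\omega$ so large that $C'/\omega\le\min\{1,\delta/2\}$. The bound $R_1$ is never reached, and the statement follows.

\st{4} The estimate for $d$ holds. The solution $x^\omega$ has a Lipschitz constant independent of $\omega$, and $D$ is Lipschitz on bounded sets. Hence, on $[0,T]$, we have $|\dot x-\dot x^\omega|\le C\|x_t-x_t^\omega\|$. Gronwall's inequality up to time $T$, and (HL) afterwards, give
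\[
\|x_t-x^\omega_t\|\le Ce^{-\kappa t}\|x_0-x_0^\omega\|.
\]
For the same two reasons,
\[
\big|(Z-Z^\omega)(t)-(Y-Y^\omega)(\phi(t))\big|=\big|Y^\omega(\phi(t))-Y^\omega(\phi^\omega(t))\big|\le C|\hat\theta(t)-\hat\theta^\omega(t)|.
\]
This shows that $d(t)\le C\|x_t-x_t^\omega\|$. At $t=0$ it also bounds $(Y-Y^\omega)(\phi(0))$ by $Cd(0)$. The linear equation \eqref{Y} on $[-h,0]$ then gives $\|x_0-x_0^\omega\|\le Cd(0)$. This proves the estimate, and the two limits follow from \eqref{plant}.
\end{proof}

\section{Conclusions}

Under (A1)--(A4), the averaged equation still guarantees a periodic solution, and it confines all small entire solutions to a region of size $\eps$. It does not decide uniqueness or stability inside that region. The limit equations do, in the sense of Theorem \ref{main}. In extremum seeking with a nondegenerate delay, the dependence of the delayed phase on the state creates many periodic solutions when the signals are filtered in the current time. Filtering in the delayed time removes them.

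Our hypotheses exclude jumps, unbounded delays, and nested delays that are differentiable only on spaces of smooth histories. With jumps the ripple is discontinuous and the limit nonlinearity need not be differentiable. Whether an analogue of Theorem \ref{main} holds for such measure equations is left open.

\end{document}
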